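# Learning the Structure and Flow Laws of Large Nonlinear Networks Obeying Conservation Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network obeying a conservation law, the flow along an edge increases with the potential drop across it, and the flows at each node balance the injection there. Existing guarantees for learning a meshed network from its potentials $Y$ and the statistics of its injections $X$ assume linear flows, so that $X=B^*Y$. Flows in power, gas and water networks are not linear. We study the case in which every edge has its own unknown nonlinear law, and the injections are non-Gaussian and known only through samples that are not paired with the potentials.

For well-conditioned networks on $p$ nodes with polynomial volume growth and independent injections, we give a polynomial-time estimator that recovers the graph exactly from $\widetilde O(\kappa^{-2})\log p$ samples. Here $\kappa$ is the smallest mean slope of an edge law. Up to powers of $\log(1/\kappa)$, linear Gaussian networks already require this many samples. The estimator also recovers every flow law at a nearly parametric rate. It needs no incoherence or girth condition, and it allows dependent injections when a list of candidate lines is available. For independent Gaussian injections and grounded nodes, we further show that $O(\log p)$ samples suffice on every graph of bounded degree, with a much larger constant.

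## 1 Introduction

Let $\mathcal G=([p],E)$ be a graph whose nodes carry *potentials* $Y\in\mathbb R^p$ and receive *injections* $X\in\mathbb R^p$. Call a pair $e=\{i,j\}$ with $i<j$ a *line*, and put $b_e=\mathbf e_i-\mathbf e_j$. Call a singleton $e=\{i\}$ a *shunt* (a connection to ground), and put $b_e=\mathbf e_i$. Lines and shunts are *branches*. The flow through a branch is a nondecreasing function $\varphi_e$ of the drop $b_e^{\mathsf T}Y$, with $\varphi_e\equiv0$ for lines outside $E$. Conservation of flow gives the balance equation
$$X=\Phi(Y),\qquad \Phi(y)=\sum_e b_e\,\varphi_e(b_e^{\mathsf T}y).\tag{1}$$

When all laws are linear, (1) reads $X=B^*Y$ for a grounded Laplacian $B^*$. Rayas, Anguluri and Dasarathy [1] asked how to recover $E$ from $n\ll p$ samples of $Y$ when only the statistics of $X$ are available. We ask the same question without linearity. Three applications show why this matters.

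1. *Power networks.* In a lossless AC network with fixed voltage magnitudes, $\varphi_e(s)=w_e\sin s$, which is increasing on the operating range.
2. *Water and gas networks.* Flow grows roughly as the square root of the drop in head, or in squared pressure. The exact law depends on the condition of each pipe.
3. *Opinion networks.* The influence of a neighbor may saturate as disagreement grows, in a way that differs between pairs.

We first review the available approaches. The $\ell_1$-regularized likelihood method of [1] treats linear networks with known injection covariance. Its stated guarantee is $O(d^2\log p)$ samples for degree $d$, under mutual incoherence and further conditions; [2] extends it to stationary time series. Deka et al. [3] read the graph from the inverse covariance of a linearized model, under restrictions on short cycles.

The closest nonlinear result is that of Deka, Backhaus and Chertkov [4]. They allow unknown monotone laws and recover a *radial* network as a minimum spanning tree. On a radial network the injections determine the flows, whatever the laws are. This fails as soon as there is a cycle.

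Our starting point is that $\Phi$ is the gradient of a convex function. It is therefore the optimal transport map from the distribution of $Y$ to that of $X$ [5, 6]. Such maps can be estimated from unpaired samples by minimizing a convex *semi-dual* loss [7, 8]. The bounds in those papers concern the error summed over all $p$ coordinates, so they do not identify individual edges when $n\ll p$. We prove a local bound. Our contributions are as follows.

- Given candidate lines, we recover all flow laws to accuracy $\varepsilon$ from $\widetilde O(\varepsilon^{-2})\log p$ samples, with no false edges. The injections may be dependent and non-Gaussian (Theorem 1).
- For independent injections no candidates are needed, and the sample size for exact graph recovery is optimal in $p$ and $\kappa$ up to powers of $\log(1/\kappa)$ (Theorem 2).
- These two results assume polynomial volume growth. For independent Gaussian injections, a different method gives $O(\log p)$ samples on all graphs of bounded degree, including expanders (Theorem 3).

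To our knowledge, these are the first high-dimensional recovery guarantees for meshed networks with unknown nonlinear laws and unobserved injections.

**Organization of the paper:** Section 2 sets up the problem. Section 3 gives the estimator, the theorems and the main lemmas. Section 4 discusses limitations. The Appendix contains the full proofs.

**Notation:** $\mathbf e_i$ is the $i$-th basis vector, $T_e=b_e^{\mathsf T}Y$, and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. The Jacobian of $\Phi$ is $H(y)=\sum_e\varphi_e'(b_e^{\mathsf T}y)b_eb_e^{\mathsf T}$. For a family of laws $g=(g_e)$, put $U^g(y)=\sum_e\int_0^{b_e^{\mathsf T}y}g_e$ and $\Phi^g=\nabla U^g$. Throughout, $p\ge2$, $K\ge2$, $D\ge1$ and $\varepsilon,\kappa,\eta\in(0,\frac12]$. The constant $C$ is absolute and $C_D$ depends only on $D$; both may change from line to line.

## 2 Problem Setup

We observe i.i.d. samples of $Y$ and, independently of them, i.i.d. samples of $X$. The latter could be historical load records, or draws from a known injection model. We never see the injection that produced an observed potential.

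The *strength* of an edge is its mean slope
$$\kappa_e=\mathbb E\,\varphi_e'(T_e),$$
which equals $|B^*_{ij}|$ in the linear case. A *candidate graph* is a known graph $\mathcal C$ on $[p]$ that contains $\mathcal G$. It may be supplied by the operator or learned from the data.

**Remark 1** (*Additive constants*). Adding a constant to a line law, and compensating in the two adjacent shunts, leaves $\Phi$ unchanged. Laws can therefore be learned only up to constants, and we measure their error by a variance.

**Remark 2** (*The potentials are not a sparse graphical model*). If $X$ has density $\exp(-V)$, then $Y$ has density
$$q(y)=\exp(-V(\Phi(y)))\det H(y).\tag{2}$$
The determinant is constant for linear laws. For nonlinear laws it generally couples nodes at all distances, even when the injections are independent. The two-hop Markov structure used in [3] is then lost.

## 3 A Transport Estimator and Statistical Guarantees

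We use three assumptions.

**[A1] Regular laws.** Each $\varphi_e$ is $C^2$, with $0\le\varphi_e'\le K$ and $|\varphi_e''|\le K$. Moreover, $H(y)\succeq K^{-1}I$ for all $y$.

**[A2] Regular injections.** $X$ has a density $\exp(-V)$ with $K$-Lipschitz $\nabla V$, and $\operatorname{Var}f(X)\le K\,\mathbb E|\nabla f(X)|^2$ for all Lipschitz $f$.

**[A3] Polynomial growth.** A graph satisfies [A3] if each of its balls of radius $r\ge1$ has at most $Kr^D$ nodes. In particular, its degrees are at most $K-1$.

Assumption [A1] is the nonlinear form of a bound on the condition number of $B^*$. The sine and square-root laws meet its derivative bounds once they are modified outside the operating range and smoothed near zero, respectively. Assumption [A2] covers every Gaussian whose covariance has spectrum in $[1/K,K]$, and it does not require log-concavity. Assumption [A3] holds with $D=2$ for networks laid out in the plane with separated nodes and lines of bounded length. It permits triangles and other short cycles.

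**Lemma 1** (Identifiability). *If two networks satisfy [A1] and produce the same distribution of $Y$ from injections satisfying [A2], then their laws agree up to additive constants.*

*Proof.* At most one gradient of a convex function, up to null sets, pushes a given density to a given measure [6]. Since $q>0$, the two maps $\Phi$ coincide. The off-diagonal entries of $H$ determine the slopes of the line laws, and its row sums determine those of the shunts. ∎

We now define the estimator for a candidate graph $\mathcal C$ and accuracy $\varepsilon$. Its branches are the lines of $\mathcal C$ and all $p$ shunts. For sufficiently large constants $c$ (absolute) and $c_D$, set
$$\ell=c_D\log(K/\varepsilon),\quad \zeta=\exp(-\ell),\quad R=10K^2\ell,\quad h=\frac1{2K^3R},\quad\gamma=(K\ell)^{-c}.$$
Let $\mathbb B=[-R,R]^p$ and $J=[-2R,2R]$, and let $\bar y$ be the projection of $y$ onto $\mathbb B$. Functions on $J$ are extended as constants beyond its endpoints, and $\langle f,g\rangle=\int_Jfg$. Each step below uses $n$ fresh samples.

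1. **Centering.** Subtract from each coordinate of $X$ and $Y$ its sample median. This shift is undone in the final output.

2. **Feasible laws.** Fix a uniform grid on $J$ that contains $0$ and has mesh in $[\zeta/2,\zeta]$. Let $\mathcal F_e$ consist of the continuous functions $f$ that are piecewise linear on the grid, have slopes in $[0,K]$, and satisfy
$$\textstyle\sum_{t=1}^nf(b_e^{\mathsf T}Y^t)=0\ \text{ if $e$ is a line},\qquad |f(0)|\le3K^2R\ \text{ if $e$ is a shunt}.\tag{3}$$

3. **Descent.** Start from $g_e^1=0$ and $A_e^0=1$. In round $t=1,\dots,n$, take new samples $Y^t$ and $X^t$, and simulate the current network:
$$\widehat Y^t\in\arg\min_{y\in\mathbb B}\ \big[U^{g^t}(y)-y^{\mathsf T}X^t\big].\tag{4}$$
For each branch, put $\chi_e^t(s)=\mathbf 1\{s<b_e^{\mathsf T}\bar Y^t\}-\mathbf 1\{s<b_e^{\mathsf T}\widehat Y^t\}$ and $A_e^t=A_e^{t-1}+(\chi_e^t)^2$. Then update
$$g_e^{t+1}\in\arg\min_{f\in\mathcal F_e}\ \Big[\langle\chi_e^t,f\rangle+\frac\gamma2\int_JA_e^t(f-g_e^t)^2\Big].\tag{5}$$
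Output $\widehat\varphi=\frac1n\sum_{t=1}^ng^t$.

4. **Thresholding.** Let $\widehat E$ be the set of lines with $\frac1n\sum_t|\widehat\varphi_e(b_e^{\mathsf T}Y^t)|>h\varepsilon/3$.

Step 3 lowers a law where the observed drop exceeds the simulated one, and raises it in the opposite case. It is stochastic gradient descent on the convex semi-dual loss
$$\mathcal L(g)=\mathbb E\,U^g(\bar Y)+\mathbb E\max_{y\in\mathbb B}\big[y^{\mathsf T}X-U^g(y)\big].$$

Programs (4) and (5) need only be solved to *tolerance* $\zeta$. This means that a fixed deterministic method returns a feasible $z$ with $\nabla F(z)\cdot(z-z')\le\zeta$ for all feasible $z'$, where $F$ is the objective. Both objectives are smooth and convex, and both feasible sets are polytopes. For fixed $D$, the Frank–Wolfe method [9] therefore reaches this tolerance in time polynomial in $p$, $n$ and $K/\varepsilon$.

### 3.1 Statement of main results

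Errors below are evaluated on a fresh pair $(X,Y)$ satisfying (1), with the estimator held fixed.

**Theorem 1** (Recovery from candidate lines). *Assume [A1] and [A2], and let the candidate graph $\mathcal C$ satisfy [A3]. If*
$$n\ge\big(K\log(K/\varepsilon)\big)^{C_D}\,\frac{\log(p/\eta)}{\varepsilon^2},\tag{6}$$
*then the following hold with probability at least $1-\eta$:*

*(a) $\operatorname{Var}\big(\widehat\varphi_e(T_e)-\varphi_e(T_e)\big)\le\varepsilon^2$ for every branch $e$;*

*(b) $\|\Phi_i^{\widehat\varphi}(Y)-X_i\|_2\le\varepsilon$ for every node $i$;*

*(c) $\{e\in E:\kappa_e\ge\varepsilon\}\subseteq\widehat E\subseteq E$.*

Although each law is an unknown function, part (a) has the $\varepsilon^{-2}$ dependence of a parametric problem, up to logarithms. Part (b) says that the hidden injections behind a new snapshot can be reconstructed at every node. Without a growth condition, the same estimator is accurate on average.

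**Corollary 1.** *Replace [A3] by the condition that $\mathcal C$ has degrees at most $K-1$, and run the estimator with $D=1$. Under (6), with probability at least $1-\eta$,*
$$\frac1p\sum_e\operatorname{Var}\big(\widehat\varphi_e(T_e)-\varphi_e(T_e)\big)\le\varepsilon^2.$$

The next result needs no information about where the edges might be.

**Theorem 2** (Exact recovery at a nearly optimal sample size).

*(a) Assume [A1] and [A2]. Suppose that $X$ has independent coordinates, $\mathcal G$ satisfies [A3], and $\kappa_e\ge\kappa$ for all $e\in E$. For any $\varepsilon\le\kappa$, a polynomial-time algorithm using the sample size (6) outputs $\widehat E=E$ and laws satisfying Theorem 1(a) and (b), with probability at least $1-\eta$. In particular,*
$$\big(K\log(K/\kappa)\big)^{C_D}\,\kappa^{-2}\log(p/\eta)$$
*samples suffice for exact recovery.*

*(b) For $p\ge4$, any estimator that recovers $E$ with probability at least $3/4$ throughout this class needs $(\log p)/(16\kappa^2)$ samples of $Y$. This holds even if the laws are known to be linear and $X\sim\mathcal N(0,I)$.*

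For Gaussian injections, logarithmic dependence on $p$ does not require polynomial growth.

**Theorem 3** (All graphs of bounded degree). *Assume [A1], and let $\mathcal G$ be any graph with degrees at most $K-1$. Suppose that all laws vanish at $0$, that $\varphi_e'\ge1/K$ for every shunt, and that $\varphi_e'\ge\kappa$ for every edge. Let $X\sim\mathcal N(0,\Sigma_X)$, where $\Sigma_X$ is known and diagonal with entries in $[1/K,K]$. Then $E$ can be recovered with probability at least $1-\eta$ from*
$$\exp\big((K/\kappa)^C\big)\log(p/\eta)$$
*samples of $Y$. For fixed $K$ and $\kappa$, the running time is a polynomial of absolute degree in $p$ and $\log(1/\eta)$.*

**Remark 3** (*Comparison with the linear theory*). Theorem 2 dispenses with the linearity, incoherence and known covariance assumed in [1]. It does not cover the whole setting of [1], which allows off-diagonal entries of either sign, and correlated injections without candidate lines. Our optimality claim concerns $p$ and $\kappa$, with $K$ and $D$ fixed. We have not optimized the exponent $C_D$.

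### 3.2 Outline of main analysis

Convexity of $\mathcal L$ controls a sum of errors over the whole network. We must show that this sum cannot concentrate on one edge. To do so, we weight branches by their distance from that edge, as in Agmon's decay estimates for elliptic equations [10].

The weights create an error term involving individual edge flows, while the loss directly controls only their net sum at each node. Lemma 2 closes this gap: a circulation whose value on each line depends only on that line's drop must be constant, and this fact is stable. Lemma 3 then gives strong convexity near every node.

Finally, the update (5) acts on each branch separately. Its regret bounds can therefore be added with any weights, and one run serves all nodes at once. The step sizes and regret calculation are the diagonal version [12] of the online Newton method [11].

### 3.3 Weighted errors and supporting lemmas

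Lemmas 2–4 assume [A1], [A2], and that $\mathcal C$ has degrees at most $K-1$. We write $a\lesssim b$ if $a\le(K\ell)^Cb$. We work in centered coordinates and condition on the success of Steps 1 and 2, as defined in Appendix A.1.

Let $\psi_e$ be the restriction of $\varphi_e$ to $J$. By Remark 1, we may normalize the true laws so that $\psi_e$ satisfies (3) for every line. For $g\in\prod_e\mathcal F_e$, put $\delta_e=g_e-\psi_e$ and
$$Z_i(y)=\sum_{e\ni i}(b_e)_i\,\delta_e(b_e^{\mathsf T}y),\qquad \mathcal E_e(g)=\mathbb E\,\delta_e(T_e)^2+\int_{\mathbb R}\delta_e^2F_e(1-F_e),$$
where $F_e$ is the distribution function of $T_e$. Let $\alpha=\zeta+n^{-1}\log(p/\eta)$.

**Lemma 2** (Control of flows). *For every branch $e$ and every $i\in e$, we have $\mathcal E_e(g)\lesssim\mathbb EZ_i(Y)^2+\alpha$.*

Call a nonzero vector $\omega\in[0,\infty)^p$ a *$\theta$-weight* if $\omega_j\le\exp(\theta)\omega_i$ whenever $i$ and $j$ are adjacent in $\mathcal C$. Put $\omega_e=\omega_{\min e}$ and $\Gamma=\sum_i\omega_i$.

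Let $\widehat Y$ be the output of (4) for the laws $g$ and the *same* injection $X$ that generates $Y$. This coupling is used only in the analysis. With $u=\widehat Y-\bar Y$, $\bar T_e=b_e^{\mathsf T}\bar Y$ and $\widehat T_e=b_e^{\mathsf T}\widehat Y$, define
$$\mathcal W(g)=\sum_i\omega_i\,\mathbb Eu_i^2,\qquad\mathcal P(g)=\sum_e\omega_e\,\mathbb E\int_{\widehat T_e}^{\bar T_e}\delta_e .$$
The quantity $\mathcal P$ depends only on the separate distributions of $\bar Y$ and $\widehat Y$. This is why unpaired samples suffice.

**Lemma 3** (Local strong convexity). *There is an absolute constant $c_1$ such that, for $\theta=(K\ell)^{-c_1}$ and every $\theta$-weight,*
$$\sum_e\omega_e\mathcal E_e(g)\lesssim\mathcal W(g)+\Gamma\alpha,\tag{7}$$
$$\mathcal P(g)\ge\frac{\mathcal W(g)}{16K}-(K\ell)^C\,\Gamma\alpha.\tag{8}$$

**Lemma 4** (Control of the iterates). *For this $\theta$ and any fixed $\theta$-weight, with probability at least $1-\eta/(4p)$,*
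$$\sum_e\omega_e\mathcal E_e(\widehat\varphi)\lesssim\Gamma\Big(\zeta+\frac{\log(np/\eta)}n\Big).$$

The last lemma lets us learn a candidate graph by correlation screening, an idea familiar from Markov random fields [13].

**Lemma 5** (Screening). *Assume [A1] and [A2]. Suppose that $X$ has independent coordinates and that $\mathcal G$ has degrees at most $K-1$. Then $\operatorname{Cov}(Y_i,Y_j)\ge K^{-7}\kappa_e$ for every edge $e=\{i,j\}$. If $\mathcal G$ satisfies [A3], then for all $i,j$,*
$$|\operatorname{Cov}(Y_i,Y_j)|\le K^{C_D}\exp\big(-\operatorname{dist}_{\mathcal G}(i,j)/(4K^3)\big).$$

## 4 Discussion and Future Work

For well-conditioned networks of polynomial growth, unknown nonlinear laws cost only logarithmic factors in $1/\kappa$ over the linear Gaussian problem. The results are theoretical, and we report no experiments.

Three questions remain open. We do not know whether the $\kappa^{-2}$ rate holds on graphs of exponential growth; Theorem 3 relies on rare large fluctuations and pays exponentially for them. Dependent injections still require a candidate graph. Finally, [A1] with fixed $K$ requires grounding spread through the network, such as shunts, reservoirs or droop-controlled generators. With a single reference node, $K$ grows with $p$ and our bounds are no longer logarithmic.

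## References

1. A. Rayas, R. Anguluri, G. Dasarathy. Learning the structure of large networked systems obeying conservation laws. arXiv:2206.07083, 2022.
2. A. Rayas, J. Cheng, R. Anguluri, D. Deka, G. Dasarathy. Learning networks from wide-sense stationary stochastic processes. arXiv:2412.03768, 2024.
3. D. Deka, S. Talukdar, M. Chertkov, M. Salapaka. Graphical models in meshed distribution grids: topology estimation, change detection and limitations. *IEEE Trans. Smart Grid*, 2020.
4. D. Deka, S. Backhaus, M. Chertkov. Tractable structure learning in radial physical flow networks. *IEEE CDC*, 2016.
5. Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
6. R. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 1995.
7. J.-C. Hütter, P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.
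8. V. Divol, J. Niles-Weed, A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.
9. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
10. S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton, 1982.
11. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007.
12. M. C. Mukkamala, M. Hein. Variants of RMSProp and Adagrad with logarithmic regret bounds. *ICML*, 2017.
13. G. Bresler, E. Mossel, A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.*, 2013.
14. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
15. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
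16. J. Esary, F. Proschan, D. Walkup. Association of random variables, with applications. *Ann. Math. Statist.*, 1967.
17. W. Wang, M. Wainwright, K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. *IEEE ISIT*, 2010.

## Appendix

**Overview:** Section A.1 collects basic estimates. Sections A.2–A.4 prove Lemmas 2–4, and Sections A.5–A.7 prove Lemma 5 and the theorems. We write $N[i]$ for the closed neighborhood of $i$ in $\mathcal C$.

### A.1 Preliminaries

Each node belongs to at most $K$ branches. Hence $H_{ii}\le K^2$ and $\sum_k|H_{ki}|\le2K^2$. By [A1], $\Phi$ is a diffeomorphism with $K$-Lipschitz inverse. So [A2] gives, for Lipschitz $f$,
$$\operatorname{Cov}(Y)\preceq K^3I,\qquad \operatorname{Var}f(T_e)\le2K^3\,\mathbb Ef'(T_e)^2.\tag{9}$$
A Poincaré inequality also implies exponential concentration [14, §4.4]. Under [A2], every $L$-Lipschitz $f$ satisfies
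$$\mathbb P\big(|f(X)-\mathbb Ef(X)|\ge s\big)\le6\exp\big(-s/(L\sqrt K)\big).\tag{10}$$

*Success of Steps 1 and 2.* An empirical distribution function has uniform error above $\xi$ with probability at most $2\exp(-2n\xi^2)$ [15]. Take $\xi^2=\log(16p^2/\eta)/(2n)$, so that $\xi^2\lesssim\alpha$, and $\xi\le1/4$ under (6). With probability at least $1-\eta/4$, the error is at most $\xi$ for all $X_i,Y_i$ in Step 1 and all line drops in Step 2. We condition on samples with this property.

Centering only translates the laws and adds constants to the shunts, so [A1] and [A2] persist. Chebyshev's inequality now gives $|\mathbb EX_i|\le2K^{1/2}$ and $|\mathbb EY_i|\le2K^{3/2}$. Put $\nu=\Phi(\bar Y)-X$. By (10) and the choice of $R$,
$$\mathbb P(|Y_i|>R-1)+\|Y_i-\bar Y_i\|_2+\|\nu_i\|_2+\|\varphi_e(T_e)-\psi_e(T_e)\|_2\lesssim\zeta.\tag{11}$$

*The true laws are nearly feasible.* For a line, (3) forces $\psi_e$ to vanish somewhere in $J$, so $|\psi_e(0)|\le2KR$. Also,
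$$|\Phi_i(0)|\le|\mathbb EX_i|+K\sum_{e\ni i}\mathbb E|T_e|\le K^2R.$$
Hence every true shunt law satisfies (3). Interpolate $\psi_e$ on the grid and, for a line, subtract a constant to restore (3). This gives $\psi_e^\flat\in\mathcal F_e$ with
$$\sup|\psi_e^\flat-\psi_e|\le2K\zeta.\tag{12}$$

For every feasible $g$, the function $\delta_e$ is $K$-Lipschitz and $\sup|\delta_e|\lesssim1$. For a line, $\delta_e$ has sample mean zero in Step 2. Integration by parts therefore gives
$$|\mathbb E\,\delta_e(T_e)|\le4RK\xi.\tag{13}$$

**Lemma A.1** (Small shifts). *Let $\sigma_j=\partial_j\log q$. There is a set $\mathcal A_j$ with $\mathbb P(Y\notin\mathcal A_j)\lesssim\zeta^2$ such that $|\sigma_j(y+a\mathbf e_j)|\le1/h$ for $y\in\mathcal A_j$ and $|a|\le h$. Consequently, for bounded $f\ge0$ and $|a|\le h$,*
$$\mathbb Ef(Y+a\mathbf e_j)\lesssim\mathbb Ef(Y)+\zeta\sup f.\tag{14}$$

*Proof.* Differentiating (2) gives
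$$\sigma_j(y)=-\sum_kH_{kj}\,\partial_kV(\Phi(y))+\sum_{e\ni j}(b_e)_j\,\varphi_e''(b_e^{\mathsf T}y)\,b_e^{\mathsf T}H^{-1}b_e.\tag{15}$$
The second sum is at most $2K^3$ in absolute value.

Let $\mathcal A_j$ be the set where $|\partial_kV(\Phi(y))|\le R$ for all $k\in N[j]$. The function $\partial_kV$ is $K$-Lipschitz, and $\mathbb E\,\partial_kV(X)=0$ by integration by parts. So (10) gives the probability bound.

A shift by $a\mathbf e_j$ changes $\partial_kV(\Phi(y))$ by at most $2K^3h\le1$. Thus, for $y\in\mathcal A_j$,
$$|\sigma_j(y+a\mathbf e_j)|\le2K^2(R+1)+2K^3\le1/h.$$
It follows that $q(y)\le3q(y+a\mathbf e_j)$ on $\mathcal A_j$. A change of variables proves (14). ∎

### A.2 Proof of Lemma 2

Write $z=\mathbb EZ_i(Y)^2$. First let $e$ be a line with other endpoint $j$, and drop the subscript $e$. The term of $Z_i$ indexed by $e$ is the only one that depends on $y_j$. Hence
$$|\delta(T+a)-\delta(T)|=|Z_i(Y+a(b_e)_j\mathbf e_j)-Z_i(Y)|.$$
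Applying (14) to $Z_i^2$ gives
$$\mathbb E\big(\delta(T+a)-\delta(T)\big)^2\lesssim z+\zeta\qquad(0\le a\le h).\tag{16}$$

Let $\widetilde\delta(s)=h^{-1}\int_0^h\delta(s+a)\,da$, so that $\widetilde\delta'(s)=(\delta(s+h)-\delta(s))/h$. By (16), both $\mathbb E(\widetilde\delta(T)-\delta(T))^2$ and $\mathbb E\widetilde\delta'(T)^2$ are $\lesssim z+\zeta$. Then (9) gives $\operatorname{Var}\delta(T)\lesssim z+\zeta$. Together with (13),
$$\mathbb E\,\delta_e(T_e)^2\lesssim z+\alpha.\tag{17}$$
The error of the shunt at $i$ equals $Z_i(Y)$ minus fewer than $K$ signed line errors. So (17) holds for that shunt too.

It remains to bound the integral in $\mathcal E_e$, for either kind of branch. Let $\pi(s)=\mathbb P(s-h<T\le s)$. Apply (9) to the function that rises linearly from $0$ to $1$ on $[s-h,s]$ and is constant elsewhere. Its variance is at least $F(s-h)(1-F(s))$. Therefore
$$F(s)(1-F(s))\le(1+2K^3h^{-2})\,\pi(s).$$
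By Fubini's theorem and (14),
$$\int\delta^2F(1-F)\lesssim\int\delta^2\pi=\int_0^h\mathbb E\,\delta(T+a)^2\,da\lesssim\mathbb E\,\delta(T)^2+\zeta.$$
Now use (17). ∎

### A.3 Proof of Lemma 3

Let $\theta\le1$. The implied constants below do not depend on $\theta$. Varying one coordinate in the tolerance condition for (4) gives
$$\big(\Phi_i^g(\widehat Y)-X_i\big)(\widehat Y_i-a)\le\zeta\qquad\text{for all }|a|\le R.\tag{18}$$

*(i) Proof of (7).* We have $Z_i(\bar Y)=\Phi_i^g(\bar Y)-X_i-\nu_i$. There are three cases.

- If $|\widehat Y_i|\le R-\frac12$, then (18) gives $|\Phi_i^g(\widehat Y)-X_i|\le2\zeta$. Hence $|Z_i(\bar Y)|\lesssim\sum_{j\in N[i]}|u_j|+|\nu_i|+\zeta$.
- If $|\widehat Y_i|>R-\frac12$ and $|Y_i|\le R-1$, then $|u_i|\ge\frac12$. Since $\sup|Z_i|\lesssim1$, we get $|Z_i(\bar Y)|\lesssim|u_i|$.
- The remaining case has probability $\lesssim\zeta$, by (11).

Using (11) once more to replace $\bar Y$ by $Y$,
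$$\mathbb EZ_i(Y)^2\lesssim\sum_{j\in N[i]}\mathbb Eu_j^2+\zeta.$$
Adjacent weights differ by a factor of at most $3$. Summing Lemma 2 with the weights proves (7).

*(ii) A bound on each branch.* Define
$$f_e=g_e(\widehat T_e)-\varphi_e(\bar T_e),\qquad w_e=2\int_0^1(1-\tau)\,\varphi_e'(\bar T_e+\tau b_e^{\mathsf T}u)\,d\tau\in[0,K].$$
Both $\bar T_e$ and $\widehat T_e$ lie in $J$. Monotonicity of $g_e$ and Taylor's formula for the antiderivative of $\varphi_e$ give
$$\int_{\widehat T_e}^{\bar T_e}\delta_e\ \ge\ \tfrac12w_e(b_e^{\mathsf T}u)^2-f_e\,b_e^{\mathsf T}u.\tag{19}$$

*(iii) The quadratic term.* The matrix $\sum_ew_eb_eb_e^{\mathsf T}$ is an average of $H$ along the segment from $\bar Y$ to $\widehat Y$. It is therefore at least $K^{-1}I$.

Put $v_i=\sqrt{\omega_i}\,u_i$. For a line $e=\{i,j\}$ with $i<j$, we have $|\sqrt{\omega_i}-\sqrt{\omega_j}|\le\theta\sqrt{\omega_j}$. Hence
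$$(b_e^{\mathsf T}v)^2\le2\omega_e(b_e^{\mathsf T}u)^2+2\theta^2v_j^2.$$
For a shunt, $(b_e^{\mathsf T}v)^2=\omega_e(b_e^{\mathsf T}u)^2$. Multiplying by $w_e$ and summing,
$$K^{-1}|v|^2\le2\sum_e\omega_ew_e(b_e^{\mathsf T}u)^2+2\theta^2K^2|v|^2.$$
If $\theta^2\le1/(4K^3)$, it follows that
$$\tfrac12\,\mathbb E\sum_e\omega_ew_e(b_e^{\mathsf T}u)^2\ge\mathcal W/(8K).\tag{20}$$

*(iv) The linear term.* Since $\sum_ef_eb_e=\Phi^g(\widehat Y)-X-\nu$, summation by parts gives
$$\sum_e\omega_ef_e\,b_e^{\mathsf T}u=\sum_i\omega_iu_i\big(\Phi_i^g(\widehat Y)-X_i-\nu_i\big)+\sum_{e=\{i,j\},\,i<j}f_e(\omega_j-\omega_i)u_j.$$
By (18) with $a=\bar Y_i$, the first sum is at most $\sum_i\omega_i(\zeta+2R|\nu_i|)$. Its expectation is $\lesssim\Gamma\zeta$.

In the second sum, $|\omega_j-\omega_i|\le2\theta\omega_j$ and $|f_e|\le|\delta_e(\bar T_e)|+K|b_e^{\mathsf T}u|$. By (11) and (7), its expected absolute value is at most
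$$\theta\sum_{e=\{i,j\},\,i<j}\omega_j\,\mathbb E(f_e^2+u_j^2)\lesssim\theta(\mathcal W+\Gamma\alpha).$$
Choose $c_1$ so that this is at most $(\mathcal W+\Gamma\alpha)/(16K)$ and $\theta^2\le1/(4K^3)$. Combining with (19) and (20) proves (8). ∎

### A.4 Proof of Lemma 4

*(i) Regret on one branch.* Fix $e$ and drop its subscript. Put $\|f\|_{(t)}^2=\int_JA^tf^2$ and $d^t=g^t-\psi^\flat$. The tolerance condition for (5), tested at $\psi^\flat$, gives
$$\langle\chi^t,d^{t+1}\rangle\le\frac\gamma2\Big(\|d^t\|_{(t)}^2-\|d^{t+1}\|_{(t)}^2-\|d^{t+1}-d^t\|_{(t)}^2\Big)+\zeta.$$
Young's inequality gives
$$\langle\chi^t,d^t-d^{t+1}\rangle\le\frac\gamma2\|d^{t+1}-d^t\|_{(t)}^2+\frac1{2\gamma}\int_J\frac{(\chi^t)^2}{A^t}.$$
Add these and sum over $t$. Use $\|d^t\|_{(t)}^2=\|d^t\|_{(t-1)}^2+\int_J(\chi^td^t)^2$ and the pointwise bound $\sum_t(\chi^t)^2/A^t\le\log(1+n)$. The result is
$$\sum_{t=1}^n\Big[\langle\chi^t,d^t\rangle-\frac\gamma2\int_J(\chi^td^t)^2\Big]\le\frac\gamma2\int_J(d^1)^2+\frac{2R}\gamma\log(1+n)+n\zeta.$$
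By (12), replacing $d^t$ with $\delta^t=g^t-\psi$ changes each summand by $\lesssim\zeta$. Define
$$S_t=\sum_e\omega_e\int_J(\chi_e^t\delta_e^t)^2,\qquad M_t=\sum_e\omega_e\langle\chi_e^t,\delta_e^t\rangle-\frac\gamma2S_t.$$
Since $\sum_e\omega_e\le K\Gamma$, every realization satisfies
$$\sum_tM_t\lesssim\Gamma\big(\gamma^{-1}\log(1+n)+n\zeta\big).\tag{21}$$

*(ii) Conditional moments.* Let $\mathbb E_t$ denote expectation given the rounds before $t$, and put $\mathcal W_t=\mathcal W(g^t)$. The quantity $\langle\chi_e^t,\delta_e^t\rangle$ is the difference of an antiderivative of $\delta_e^t$ at the observed and simulated drops. Its mean depends only on their separate distributions, so
$$\mathbb E_t\sum_e\omega_e\langle\chi_e^t,\delta_e^t\rangle=\mathcal P(g^t).$$

To bound $S_t$, let $Y'=\Phi^{-1}(X^t)$, which is an independent copy of $Y^t$. The support of $\chi_e^t$ is covered by two intervals. The first joins $b_e^{\mathsf T}\bar Y^t$ to $b_e^{\mathsf T}\bar Y'$, and the second joins $b_e^{\mathsf T}\bar Y'$ to $b_e^{\mathsf T}\widehat Y^t$.

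A point $s$ lies between two independent copies of $T_e$ with probability $2F_e(s)(1-F_e(s))$. By (11), the expected integral of $(\delta_e^t)^2$ over the first interval is therefore $\lesssim\mathcal E_e(g^t)+\zeta$. The integral over the second interval is at most
$$8R\Big[\delta_e^t(b_e^{\mathsf T}\bar Y')^2+K^2\big(b_e^{\mathsf T}(\widehat Y^t-\bar Y')\big)^2\Big].$$
Here $\widehat Y^t$ and $Y'$ come from the same injection, as in Lemma 3. Thus (7) and (11) give
$$\mathbb E_tS_t\lesssim\mathcal W_t+\Gamma\alpha.$$
The implied constant does not depend on $\gamma$. Choose $c$ in the definition of $\gamma$ so that $\frac\gamma2\mathbb E_tS_t\le(\mathcal W_t+\Gamma\alpha)/(32K)$. Then $\gamma^{-1}\lesssim1$, and (8) gives
$$\mathbb E_tM_t\ge\mathcal W_t/(32K)-(K\ell)^C\Gamma\alpha.\tag{22}$$
We also have $S_t\lesssim\Gamma$ and $|M_t|\lesssim\Gamma$. By Cauchy–Schwarz, $M_t^2\lesssim\Gamma S_t$. Hence
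$$\mathbb E_tM_t^2\lesssim\Gamma(\mathcal W_t+\Gamma\alpha).\tag{23}$$

*(iii) Concentration.* By (23), we can choose $\lambda=(K\ell)^{-C}/\Gamma$ so that $\lambda|M_t|\le1$ and $\lambda\mathbb E_tM_t^2\le(\mathcal W_t+\Gamma\alpha)/(64K)$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\sum_{t\le m}\big(\lambda\mathbb E_tM_t-\lambda M_t-\lambda^2\mathbb E_tM_t^2\big)$$
is a supermartingale. By Markov's inequality, with probability at least $1-\eta/(4p)$,
$$\sum_t\mathbb E_tM_t\le\sum_tM_t+\lambda\sum_t\mathbb E_tM_t^2+\lambda^{-1}\log(4p/\eta).$$
Substituting (21) and (22) gives $\sum_t\mathcal W_t\lesssim\Gamma(\log(np/\eta)+n\alpha)$. Apply (7) to each $g^t$ and use the convexity of $\mathcal E_e$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

For each node $o$, use the $\theta$-weight $\omega_i=\exp(-\theta\operatorname{dist}_{\mathcal C}(o,i))$, which is zero outside the component of $o$. By [A3],
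$$\Gamma\le\sum_{r\ge1}Kr^D\exp(-\theta(r-1))\le(K\ell)^{C_D}.$$
Every branch has weight $1$ for some $o$. Lemma 4, a union bound over $o$, and (11) show that, with probability at least $1-\eta/4$,
$$\max_e\|\widehat\varphi_e(T_e)-\varphi_e(T_e)\|_2^2\le(K\ell)^{C_D}\Big(\zeta+\frac{\log(np/\eta)}n\Big).$$
This exponent does not depend on $c_D$. Since $\zeta=(\varepsilon/K)^{c_D}$, we may choose first $c_D$ and then the exponent in (6) so that
$$\max_e\|\widehat\varphi_e(T_e)-\varphi_e(T_e)\|_2\le h\varepsilon/8.\tag{24}$$
This proves (a). Summing over the at most $K$ branches at a node proves (b), because $Kh\le1$.

For (c), let $e=\{i,j\}$ with $i<j$. Integration by parts in $y_i$ gives $\kappa_e=-\mathbb E[\varphi_e(T_e)\sigma_i(Y)]$. By (10) and (15), both factors have fourth moments $\lesssim1$. Split the expectation according to whether $Y\in\mathcal A_i$. Lemma A.1 and Hölder's inequality give
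$$\kappa_e\le h^{-1}\mathbb E|\varphi_e(T_e)|+(K\ell)^C\zeta.$$
For $c_D$ large, the last term is at most $\varepsilon/4$. So $\kappa_e\ge\varepsilon$ implies $\mathbb E|\varphi_e(T_e)|\ge3h\varepsilon/4$. For a line outside $E$, the normalized law is still identically zero.

Since $\sup|\widehat\varphi_e|\lesssim1$, Hoeffding's inequality and (6) put all the averages in Step 4 within $h\varepsilon/8$ of their means, with probability at least $1-\eta/4$. By (24), the average is then at most $h\varepsilon/4$ for a non-edge, and at least $h\varepsilon/2$ when $\kappa_e\ge\varepsilon$. This proves (c). The total failure probability is at most $3\eta/4$.

For Corollary 1, apply Lemma 4 with $\omega\equiv1$ and $\Gamma=p$, and use (11). ∎

### A.6 Proofs of Lemma 5 and Theorem 2

*Proof of Lemma 5.* Write $d$ for distance in $\mathcal G$, and put $\rho=1-1/(2K^3)$. The matrix $I-H/(2K^2)$ is entrywise nonnegative and has spectral norm at most $\rho$. Its $m$-th power vanishes on pairs at distance greater than $m$. The Neumann series gives
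$$0\le\frac{\partial Y_i}{\partial X_k}=(H^{-1})_{ik}\le K\rho^{d(i,k)}.\tag{25}$$
Also $(H^{-1})_{ii}\ge1/H_{ii}\ge K^{-2}$. For an edge $e=\{i,j\}$, the $(j,i)$ entry of $HH^{-1}=I$ gives
$$H_{jj}(H^{-1})_{ji}\ge\varphi_e'(T_e)(H^{-1})_{ii}.$$
Hence $(H^{-1})_{ji}\ge K^{-4}\varphi_e'(T_e)$.

By independence, $V(x)=\sum_kV_k(x_k)$, with each $V_k'$ being $K$-Lipschitz. Thus $Y_j$ and $Y_i-K^{-3}V_i'(X_i)$ are both coordinatewise nondecreasing functions of $X$. Such functions of independent variables have nonnegative covariance (Harris's inequality; see [16]). Integrating by parts,
$$\operatorname{Cov}(Y_i,Y_j)\ge K^{-3}\operatorname{Cov}(V_i'(X_i),Y_j)=K^{-3}\,\mathbb E(H^{-1})_{ji}\ge K^{-7}\kappa_e.$$

For the upper bound, reveal $X_1,\dots,X_p$ in turn. By (25) and $\operatorname{Var}X_k\le K$, the $k$-th martingale difference of $Y_i$ has $L^2$ norm at most $K^{3/2}\rho^{d(i,k)}$. Orthogonality of martingale differences gives
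$$|\operatorname{Cov}(Y_i,Y_j)|\le K^3\sum_k\rho^{d(i,k)+d(j,k)}\le K^3\rho^{d(i,j)/2}\sum_k\rho^{d(i,k)/2}.$$
By [A3], the last sum is at most $K^{C_D}$. ∎

*Proof of Theorem 2(a).* Put $\tau=\kappa K^{-7}/4$. For independent copies $Y$ and $Y'$, the variable $\frac12(Y_i-Y_i')(Y_j-Y_j')$ has mean $\operatorname{Cov}(Y_i,Y_j)$. Its variance is at most $CK^6$, by (10). The median of means therefore estimates all covariances within $\tau$ from $K^C\kappa^{-2}\log(p/\eta)$ samples, with probability at least $1-\eta/2$.

Let $\mathcal C$ consist of the pairs whose estimate is at least $2\tau$. By Lemma 5, $\mathcal C$ contains $\mathcal G$. Each pair in $\mathcal C$ has covariance at least $\tau$, so its distance in $\mathcal G$ is at most $r=\lceil C_DK^3\log(K/\kappa)\rceil$. Thus $\mathcal C$ satisfies [A3] with $K'=Kr^D$ in place of $K$.

Assumptions [A1] and [A2] also hold with $K'$. Apply Theorem 1 to fresh samples, with parameters $K'$, $\varepsilon$ and $\eta/2$. The sample size has the stated form because $K'\le(K\log(K/\varepsilon))^{C_D}$. ∎

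*Proof of Theorem 2(b).* We use the standard single-edge family (compare [17]). For each line $e$, let $B_e=I+\kappa b_eb_e^{\mathsf T}$ and $X\sim\mathcal N(0,I)$. These networks satisfy all the assumptions. With $x=2\log(1+2\kappa)$,
$$\mathrm{KL}\big(\mathcal N(0,B_e^{-2})\,\|\,\mathcal N(0,I)\big)=\tfrac12\big(\exp(-x)-1+x\big)\le4\kappa^2.$$
Samples of $X$ carry no information about $e$. By Fano's inequality, success probability $3/4$ requires
$$4n\kappa^2\ge\tfrac34\log\tbinom p2-\log2\ge\tfrac14\log p.\qquad∎$$

### A.7 Proof of Theorem 3

The determinant in (2) has a bounded effect on each derivative of $\log q$, whereas the effect of an edge grows with the drop across it. We exploit this on a large box of fixed size. Write $\mathrm{poly}$ for a quantity at most $(K/\kappa)^C$, and put $L=30K^5/\kappa$ and $\Omega=\Sigma_X^{-1}$.

*(i) Screening.* Construct $\mathcal C\supseteq\mathcal G$ as in A.6. By (9), $\sum_j\operatorname{Cov}(Y_i,Y_j)^2\le K^6$. So the degrees of $\mathcal C$ are at most $K^6/\tau^2\le\mathrm{poly}$. Let $S_k$ and $S_k'$ be the balls of radii $2$ and $4$ about $k$ in $\mathcal C$. The remaining steps use fresh samples.

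Call a family of laws $g$ *admissible* if:

- its nonzero lines form a subgraph of $\mathcal C$ with degrees at most $K-1$;
- every law satisfies $g_e(0)=0$ and $0\le g_e'\le K$, and $g_e'$ is $K$-Lipschitz;
- every shunt satisfies $g_e'\ge1/K$.

Put $Q^g=\frac12(\Phi^g)^{\mathsf T}\Omega\Phi^g$ and $Q=Q^\varphi$. The derivative $\partial_kQ^g$ depends only on $y_{S_k}$. It is bounded by $4K^5L$ on $[-L,L]^p$. On any centered box of polynomial size, it is bounded by $\mathrm{poly}$ and is $\mathrm{poly}$-Lipschitz. By (15), applied on $\mathcal G$,
$$|\sigma_k+\partial_kQ|\le2K^3.\tag{26}$$

*(ii) Estimating $\partial_kQ$.* Partition $\mathbb R^{S_k}$ into grid cubes of side $a=1/\mathrm{poly}\le1$, with $L/a$ an integer. Choose $a$ so that, for every admissible $g$, the function $\partial_kQ^g$ varies by at most $1$ on any two adjacent cubes in $[-L-1,L+1]^{S_k}$. For a cube $\mathsf C\subset[-L,L]^{S_k}$ with center $z$, integrating (26) gives
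$$\Big|\frac1a\log\frac{\mathbb P(Y_{S_k}\in\mathsf C)}{\mathbb P(Y_{S_k}\in\mathsf C+a\mathbf e_k)}-\partial_kQ(z)\Big|\le2K^3+1.\tag{27}$$

We claim that these probabilities are at least $\exp(-\mathrm{poly})$. Since $\Phi(0)=0$, we have $X=\widetilde HY$ with $\widetilde H=\int_0^1H(sY)\,ds$. The matrix $I-\widetilde H/(2K^2)$ is nonnegative, with row sums at most $\rho$. Hence
$$|Y_i|\le\sum_{m\ge0}\rho^m\max_{\operatorname{dist}_{\mathcal G}(i,j)\le m}|X_j|.$$
Each maximum involves at most $K^m$ Gaussians, so $\mathbb E|Y_i|\le\mathrm{poly}$. By Markov's inequality there is $L'$, with $L+1\le L'\le\mathrm{poly}$, such that $\|Y_{S_k'}\|_\infty\le L'$ with probability at least $1/2$.

At most $\exp(\mathrm{poly})$ cubes meet $[-L',L']^{S_k}$. For one of them, the event that $Y_{S_k}$ lies in it and $\|Y_{S_k'}\|_\infty\le L'$ has probability at least $\exp(-\mathrm{poly})$. Translate this event, in the coordinates $S_k$, to any other such cube. Along the way $|\sigma_m|\le\mathrm{poly}$ for $m\in S_k$, by (26) and $S_m\subseteq S_k'$. The density therefore changes by a factor of at most $\exp(\mathrm{poly})$, which proves the claim.

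By the multiplicative Chernoff bound, $\exp(\mathrm{poly})\log(p/\eta)$ samples estimate all the probabilities in (27) within a factor $\exp(\pm a/2)$, with probability at least $1-\eta/2$. We obtain estimates of every $\partial_kQ(z)$ with error at most $2K^3+2$.

*(iii) A local fit.* Put $\beta=1/(4K^3)$ and $r=\lceil\beta^{-1}\log(2K^2L)\rceil$. Fix a node $i$. Find an admissible $g$ such that $\partial_kQ^g(z)$ is within $2K^3+3$ of its estimate, for all centers $z$ and all $k$ with $\operatorname{dist}_{\mathcal C}(i,k)\le r$.

This is a finite search whose size depends only on $K$ and $\kappa$. Indeed, only branches that meet the ball of radius $r+1$ matter, and only on $[-2L,2L]$. Their laws have finite nets in the $C^1$ norm, obtained from piecewise linear derivatives. A sufficiently close approximation of the true laws passes the test. Elsewhere we use zero line laws and unit shunts.

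On $[-L,L]^p$, the resulting $g$ satisfies $|\partial_k(Q^g-Q)|\le4K^3+7\le5K^3$ when $\operatorname{dist}_{\mathcal C}(i,k)\le r$. For the other $k$, the bound is $8K^5L$. Put $\mu_k=\exp(\beta\min\{\operatorname{dist}_{\mathcal C}(i,k),r\})$. By the choice of $r$,
$$|\partial_k(Q^g-Q)|\le5K^3\mu_k\quad\text{on }[-L,L]^p,\ \text{for all }k.\tag{28}$$

*(iv) From $Q$ to $\Phi$.* For $y\in[-L,L]^p$, let $y(s)$ solve
$$\dot y=-\tfrac12\Omega(\Phi^g+\Phi)(y),\qquad y(0)=y.$$
The field points inward on the boundary of the box, so $y(s)$ stays in the box. Let $\bar H$ be the Jacobian of $\frac12(\Phi^g+\Phi)$. The vector $v(s)=\partial y(s)/\partial y_i$ solves $\dot v=-\Omega\bar Hv$ with $v(0)=\mathbf e_i$. It stays nonnegative, because $-\Omega\bar H$ has nonnegative off-diagonal entries.

The shunt slopes of $\bar H$ are at least $1/K$, and its line slopes at any node sum to at most $K^2$. Therefore
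$$(\bar H\mu)_k\ge\big(K^{-1}-K^2(\exp\beta-1)\big)\mu_k\ge\mu_k/(2K).$$
It follows that $\frac d{ds}\mu^{\mathsf T}\Omega^{-1}v\le-\mu^{\mathsf T}v/(2K)$. Hence $v(s)\to0$ exponentially, and
$$\int_0^\infty\mu^{\mathsf T}v(s)\,ds\le2K^2.\tag{29}$$

Along the flow, $\frac d{ds}(U^g-U^\varphi)(y(s))=-(Q^g-Q)(y(s))$. Integrate up to a finite time, differentiate in $y_i$, and let the time tend to infinity. By (28) and (29),
$$|\Phi_i^g(y)-\Phi_i(y)|=\Big|\int_0^\infty\nabla(Q^g-Q)(y(s))^{\mathsf T}v(s)\,ds\Big|\le10K^5.$$

Finally take $y=L\mathbf e_j$ with $j\ne i$. If $\{i,j\}\notin E$, then $\Phi_i(y)=0$. If $\{i,j\}\in E$, then $|\Phi_i(y)|\ge\kappa L=30K^5$. The neighbors of $i$ are therefore exactly the nodes $j\neq i$ with $|\Phi_i^g(L\mathbf e_j)|>15K^5$. Repeating (iii) and (iv) for every $i$ recovers $E$ within the stated time. ∎
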